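# Learning Unrestricted Read-Once Formulas from a Guess with Polylogarithmically Many Queries per Edit

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We give a deterministic polynomial time algorithm that starts from any read-once formula $g$, the *guess*, and exactly learns an unknown read-once formula $f$ on $n$ variables. It makes $O(\log^5 n)$ membership and equivalence queries for each edit needed to turn $g$ into $f$. An edit may insert a literal, change a binary gate, or delete, negate or move a whole subformula. The algorithm is not told the number of edits, and all its hypotheses are read-once formulas.

Angluin, Hellerstein and Karpinski [1] proved that read-once formulas over (AND, OR, NOT) are learnable in polynomial time with these two types of queries. We strengthen their theorem so that the number of queries is governed by the distance $e$ from the guess to the target, defined in Section 2. Put
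$$m=2+e\log(2+n/e).$$
The bounds compare as follows, where $\epsilon>0$ is any constant.

| | Equivalence queries | Membership queries | Time |
|---|---|---|---|
| [1] | $O(n)$ | $O(n^3)$ | $O(n^4)$ |
| Theorem 6(a) | $O(m\log m)$ | $O(m\log^4 m)$ | $O(nm\log^4 n)$ |
| Theorem 6(b) | $O(m)$ | $O(m^{1+\epsilon})$ | $O(nm^{1+\epsilon}\log n)$ |

We always have $m=O(n)$. Thus even a useless guess recovers the theorem of [1], with fewer membership queries and nearly quadratic time. Every deterministic algorithm needs $\Omega(m)$ queries in the worst case, so the total in part (a) is optimal to within a factor $O(\log^4 m)$.

The algorithm has two parts. A subroutine learns a read-once formula at a cost nearly linear in the number of variables on which its counterexamples differ from a fixed assignment. A transformation uses the guess to confine these differences to $O(m)$ variables.

We also extend the transformation to read-once formulas over arbitrary gates of bounded fan-in. In that setting the number of queries is polynomial in $m$, and the hypotheses are circuits.

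## 2 Preliminaries

Let $V$ be a set of $n\ge2$ variables. Logarithms are to base 2. A formula is *read-once* if no variable occurs in it twice, and we count the two constants as read-once. Except in Section 7, the basis is (AND, OR, NOT). Negations can be pushed to the leaves, and merging adjacent gates of the same type then gives an *alternating* tree. The *controlling* value of AND is 0, and that of OR is 1. A *projection* of a function is obtained by fixing some variables.

A *membership query* returns the value of the target $f$ on a chosen assignment. An *equivalence query* proposes a read-once formula. It returns "yes" if the formula computes $f$, and otherwise an arbitrary assignment on which the two differ. Time is measured on a random access machine and includes writing out each query in full.

The guess $g$ is a constant or a read-once tree with binary AND and OR gates and literals at its leaves. Wider gates may be bracketed in any way. The *distance* from $g$ to $f$ is the least $e\ge1$ for which one can mark at most $e$ objects, each a node of $g$ or a variable not used in $g$, so that some read-once formula for $f$ satisfies the following conditions.

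- It contains no unmarked variable that is unused in $g$.
- Each connected component of unmarked nodes of $g$ either occurs in it unchanged or contributes no variable to it.

This formula may have any other gates, including NOT gates, between the components. Marking the variables of $f$ shows that $e\le n$.

The usual edits each require at most two marks:

- To change a gate, or to delete $\chi$ from $\psi\wedge\chi$ or $\psi\vee\chi$, mark the gate.
- To negate $\psi$, mark its root.
- To attach a new literal to $\psi$ by a new gate, mark the variable and the root of $\psi$.
- To move $\chi$ next to $\psi$, mark the old parent of $\chi$ and the root of $\psi$.

Nodes created by earlier edits need no marks. So $d\ge1$ edits that keep the formula read-once lead to distance at most $2d$.

## 3 Previous results

Besides the bounds quoted above, the journal version of [1] shows that neither type of query alone suffices for polynomial time learning. Bshouty, Hancock and Hellerstein [6] extended learnability to larger bases. Bshouty, Goldman, Hancock and Matar [5] lowered the number of equivalence queries to $O(n/\log n)$, using polynomially many membership queries. Blum, Hellerstein and Littlestone [3] showed how to make the dependence on irrelevant variables logarithmic. None of these algorithms benefits from a guess.

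The closest earlier work is by Goldsmith, Sloan, Szörényi and Turán [8], who call learning from a guess *theory revision*. They revise read-once formulas with $O(d\log n)$ queries when the $d$ edits are all deletions, and they prove a nearly matching lower bound. We do not improve their bound in that case. A target obtained by deletions is a projection of the guess, so the signs and relative positions of its variables are known in advance. We know of no earlier polynomial time algorithm for read-once formulas that makes $\mathrm{poly}(d,\log n)$ queries and allows insertions, negations or moves.

The difficulty is computational. Only $n^{O(e)}$ functions lie within distance $e$ of a guess, so the halving algorithm [9] makes $O(e\log n)$ equivalence queries. However, it enumerates these functions and uses their majority votes as hypotheses.

We borrow several standard ideas. Cutting a formula into subformulas and contexts is familiar from Brent [4], and heavy paths from Sleator and Tarjan [12]. Binary search on a counterexample is used in [1] and by Rivest and Schapire [11]. The guarantee of our subroutine is in the spirit of Blum's infinite attribute model [2]. The alive vertices of the next section form the kernel of an acyclic graph, and we describe them in Dung's language of attacks [7].

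## 4 Read-once formulas as layered graphs

In this section and the next, $f$ is nonconstant, and we fix a tree for it with literals at the leaves. For constant $f$, the first hypothesis of the subroutine will be correct.

The learner keeps a *base* assignment $a$ and a set $W$ of variables of $f$, initially empty. A node is *hidden* if it is the root of a maximal subtree with no variable in $W$. We maintain the following invariant.

**(I)** At $a$, each gate with a variable of $W$ below it has at most one child with the controlling value, and that child is not hidden.

Cut the tree at the hidden nodes, so that its leaves are the hidden nodes and the variables of $W$. A node is *masked* if it has a sibling whose value at $a$ is controlling. The *level* of a node $v$ is one more than the number of masked nodes on the path from $v$ to the root, including $v$. Let $\mathrm{Top}(v)$ be the set of leaves in the subtree of $v$ that have the same level as $v$.

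We define a directed graph whose vertices are the leaves and one extra vertex $o$ of level 0. A leaf $z$ *attacks* the vertices of a set $A(z)$. If $z$ has level 1, then $A(z)=\{o\}$. Otherwise $A(z)=\mathrm{Top}(u)$, where $u$ is the controlling sibling of the first masked node on the path from $z$ to the root. For example, for $(x\wedge y)\vee z$ at $x=z=0$, $y=1$, with all three variables in $W$, both $x$ and $z$ attack $o$, and $y$ attacks $x$.

Given a set $P$ of leaves, call a vertex of $P\cup\{o\}$ *alive* if no alive vertex attacks it, and *dead* otherwise. This is a definition by downward induction on the level. The *outcome* of $P$ is 1 if $o$ is dead, and 0 otherwise.

Write $a^Z$ for $a$ with the variables of $Z$ flipped, and put $F(Z)=f(a^Z)\oplus f(a)$. For $B\subseteq V-W$, let $H(B)$ be the set of hidden nodes whose values at $a$ and $a^B$ differ.

**Lemma 1** *Assume (I). For $Z\subseteq W$ and $B\subseteq V-W$, the value $F(Z\cup B)$ is the outcome of $Z\cup H(B)$. Moreover:*

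*(G1) Each $A(z)$ is nonempty, and its members have level one less than $z$.*

*(G2) Any two sets $A(z)$ are nested or disjoint.*

*(G3) Two vertices with a common attacker attack the same vertices.*

*Proof.* Every gate has an unmasked child, and a controlling child is unmasked. This gives (G1). If $\mathrm{Top}(u)$ meets $\mathrm{Top}(u')$, then $u$ and $u'$ have the same level and one lies in the subtree of the other, which gives (G2). The members of $\mathrm{Top}(u)$ have the same masked nodes on their paths to the root, which gives (G3).

We show by induction that a node $v$ changes value exactly when some member of $\mathrm{Top}(v)$ is alive, where only the flipped leaves below $v$ are considered. This is clear for a leaf.

Suppose $v$ has no controlling child. Then it changes exactly when some child changes. Also, $\mathrm{Top}(v)$ is the union of the sets $\mathrm{Top}$ of its children, and no attack joins the subtrees of two children. The claim follows.

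Suppose $v$ has a controlling child $u$. Then $v$ changes exactly when $u$ changes and no other child does. Here $\mathrm{Top}(v)=\mathrm{Top}(u)$, and these vertices attack nothing below $v$. The attacks between different subtrees go from every member of $\mathrm{Top}(v')$, for each child $v'\ne u$, to every member of $\mathrm{Top}(u)$. The claim follows again. Applying it to the root proves the lemma. ∎

The converse lets us turn graphs into hypotheses.

**Lemma 2** *In any graph satisfying (G1)–(G3), with $o$ as its only vertex of level 0, the outcome is a read-once function of the indicators of membership in $P$. If the graph has $N\ge 2$ vertices and the sets $A(z)$ are given as intervals of one ordering, a formula can be built in time $O(N\log N)$.*

*Proof.* While the greatest level exceeds 1, choose a vertex $z$ of that level with $A(z)$ minimal. The members of $A(z)$ have the same attackers by (G2), and attack the same vertices by (G3). Replace $A(z)\cup\{z\}$ by one vertex in the place of $A(z)$, with indicator $(\bigvee_{y\in A(z)}y)\wedge\neg z$. This preserves the outcome and the three conditions. At the end, take the OR of level 1.

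For the time bound, sort the vertices by decreasing level and then by increasing interval length, and keep the surviving positions in a search tree. ∎

Call the vertices of $W\cup\{o\}$ *known*. For each $y\in W$, the learner stores its level and one known vertex $\alpha(y)\in A(y)$. Let $\pi(y)=\{y,\alpha(y),\alpha(\alpha(y)),\ldots\}$, stopping before $o$, and let $\pi(o)=\emptyset$.

The subprocedure Hit takes a known vertex $y$ and a set $C\subseteq W$, and decides whether some member of $C$ attacks $y$. It keeps only the members of $C$ whose level is one more than that of $y$, and queries $F(\pi(y)\cup C)$. Alive and dead vertices alternate along the path, so this single query tells whether $y$ is alive.

A hypothesis will be a graph $\hat A$ on the known vertices that has the correct levels and satisfies (G1)–(G3). It predicts $F(Z\cup B)$ by the outcome of $Z$ in $\hat A$. A pair $(d,y)$ of known vertices is *wrong* if $y$ belongs to exactly one of $A(d)$ and $\hat A(d)$.

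**Lemma 3** *Suppose all counterexamples agree with the initial base outside one set of at most $M\ge2$ variables. Given a counterexample to $\hat A$, a subprocedure Analyze either finds a wrong pair or enlarges $W$. In the second case it finds the level and $\alpha$ of each new variable. It may change the base, but it preserves (I), $f(a)$, and the levels and attacks of previously known vertices among themselves. It uses $O(\log M)$ membership queries per call, plus $O(M\log M)$ over all calls.*

*Proof.* Write the counterexample as $a^{Z\cup B}$ with $Z\subseteq W$ and $B\subseteq V-W$, and let $\sigma=F(Z\cup B)$. Call a variable of $f$ *friendly* if flipping it in $a$ gives its literal the value $f(a)\oplus\sigma$, and *hostile* otherwise. Removing hostile variables from a set preserves the equation $F=\sigma$. Call a vertex friendly if its level is congruent to $\sigma$ modulo 2, and hostile otherwise.

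A node differs in value from its parent exactly when it is masked. Hence it has value $f(a)$ exactly when its level is odd. So the two definitions agree on $W$, and flipping friendly variables can change only friendly hidden nodes.

*Step 1.* We keep a record of the variables whose signs in $f$ have been found. Remove the recorded hostile variables from $B$, and let $B_0$ be the recorded variables that remain. While $F(Z\cup B_0)\ne\sigma$, use binary search between $B_0$ and $B$ to find a variable whose addition to an intermediate set changes $F$ to $\sigma$. This variable is friendly. Record it and add it to $B_0$. There are at most $M$ such searches over all calls. Finally replace $B$ by $B_0$.

*Step 2.* We find a wrong pair, or a hostile vertex $y$ that is alive for $Z$ in $\hat A$ but is truly attacked by a member of $C\cup H(B)$. Here $C$ is the set of friendly vertices of $Z$ that are alive in $\hat A$.

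Let $d_1,\ldots,d_k$ be the other friendly vertices of $Z$, in order of nondecreasing level. Choose an alive attacker $y_i$ of $d_i$ in $\hat A$. If $\sigma=1$, let $y_0=o$. If $\sigma=0$, let $y_0$ be a vertex of level 1 that is alive in $\hat A$. Since the predicted outcome is $1-\sigma$, in both cases $y_0$ exists and is hostile and alive in $\hat A$. Put
$$Z_j=\bigl(C\cup\{y_0,d_1,y_1,\ldots,d_j,y_j\}\bigr)-\{o\}.$$
The set $Z_k$ omits only hostile members of $Z$, so $F(Z_k\cup B)=\sigma$.

If $F(Z_0\cup B)=\sigma$, then $y_0$ is truly dead for $Z_0\cup H(B)$, and we take $y=y_0$. Otherwise binary search finds $j$ with
$$F(Z_{j-1}\cup B)\ne\sigma=F(Z_j\cup B).$$
Use Hit to test whether $y_j$ attacks $d_j$. If it does not, return this wrong pair.

If it does, then $y_j$ is truly dead for $Z_j\cup H(B)$. For if it were alive, $d_j$ would be dead and could be removed without effect. Removing the hostile $y_j$ as well, if it is not in $Z_{j-1}$, would give $F(Z_{j-1}\cup B)=\sigma$. An attacker of $y_j$ is friendly and has greater level than $d_1,\ldots,d_j$. So one lies in $C\cup H(B)$, and we take $y=y_j$.

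*Step 3.* If a member $c$ of $C$ attacks $y$, find it by binary search with Hit. Both $c$ and $y$ are alive in $\hat A$, so we return the wrong pair $(c,y)$.

*Step 4.* Now a member of $H(B)$ attacks $y$. We use the following fact, valid for any hostile known vertex $y'$ and any $S\subseteq B$.

> $F(\pi(y')\cup S)=\sigma$ if and only if some member of $H(S)$ attacks a vertex of $\pi(y')\cup\{o\}$ and is attacked by no vertex of this path.

Indeed, such a member is alive and kills a hostile path vertex. From there to $o$, the friendly path vertices are alive and the hostile ones dead, so the outcome is $\sigma$. If there is no such member, induction from $y'$ to $o$ shows that all hostile path vertices are alive, so the outcome is $1-\sigma$.

The condition $F(\pi(y)\cup S)=\sigma$ is therefore monotone in $S$. It holds for $B$ and fails for the empty set. Repeated binary search finds a minimal set $S$ satisfying it with $O(|S|\log M)$ queries. By the fact, $S$ lies below a single hidden node $v$, and it is a minimal set whose flipping changes $v$.

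For hostile $y'$ in $\pi(y)\cup\{o\}$, the fact also shows that $F(\pi(y')\cup S)=\sigma$ exactly when the level of $y'$ is at least that of $v$ minus one. So another binary search finds a vertex $y^*$ attacked by $v$.

Choose $s\in S$, replace $a$ by $a^{S-\{s\}}$, and add $S$ to $W$. The value of $v$ is unchanged, so nothing outside its subtree is affected.

It remains to check the subtree of $v$. By duality, assume that flipping $S$ in the old base changed $v$ from 0 to 1. At that flipped assignment, changing any one variable of $S$ changes $v$. Thus all nodes on the paths from $S$ to $v$ have value 1, and each OR gate on them has exactly one child with value 1. Restoring $s$ changes exactly the nodes on its path to 0. Now each gate on these paths has at most one controlling child, and that child contains a variable of $S$. This proves (I).

No node strictly below $v$ on the path of $s$ is masked, so we may set $\alpha(s)=y^*$. The path of any other $s'\in S$ has exactly one masked node strictly below $v$, just before it joins the path of $s$. So we may set $\alpha(s')=s$. These choices determine the levels. The sets $S$ of different calls are disjoint, which gives the query bound. ∎

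## 5 An algorithm for counterexamples confined to few variables

**Lemma 4** *There is a deterministic procedure Learn that takes an assignment $a_0$ and integers $2\le M\le2n$ and $\lambda\ge2$, and repeatedly proposes a read-once hypothesis for $f$ and waits for a counterexample. Suppose all counterexamples agree with $a_0$ outside one set of at most $M$ variables, which Learn is not given. Then Learn receives $O(M+M\log M/\log\lambda)$ counterexamples. It makes $O(Q)$ membership queries and runs in time $O(nQ)$, where $Q=(\lambda+\log M)M\log^3M$.*

Learn starts with base $a_0$. By Lemma 3, its task is to learn the attacks among known vertices from wrong pairs. There may be quadratically many attacks, so we describe them by $O(M)$ labels and keep estimates of the labels by the following method.

Suppose at most $N$ *items* arrive one at a time. Each has a current label, which a *probe* reveals. In a *split*, some or all of the items with one label move to a label that no item has. There are $O(N)$ splits. A tracker is told the old label of each split, possibly for a few splits together. It must keep an estimate of each item's label. A *complaint* names an item whose estimate is wrong.

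**Lemma 5** *There is a tracker that receives $O(N+N\log N/\log\lambda)$ complaints and makes $O((\lambda+\log N)N\log N)$ probes. Each of its estimates is the current label of some item.*

*Proof.* Keep the items in lists. Each *settled* list has a label that is the true label of both its end items and is the estimate for all its items. Different settled lists have different labels.

A link between neighbors is *bad* if their true labels differ, and *good* otherwise. A bad link stays bad. A *group* is a maximal sequence of bad links in a list in which successive ones are separated by fewer than $\lambda$ good links. Given a bad link, a *sweep* probes outward in each direction until it meets $\lambda$ consecutive good links or an end, and deletes the bad links found. It deletes exactly one group, using $O(\lambda)$ probes per deleted link. The resulting lists are unsettled.

A new item forms an unsettled list. A reported split unsettles the list with the old label. A complaint is handled by binary search between the item and an end of its list, which finds a bad link, followed by a sweep.

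While an unsettled list exists, probe its ends. If their labels differ, find a bad link by binary search and sweep. Otherwise settle the list, concatenating it with the settled list of the same label if there is one. Every new link is good, and concatenation creates no group.

Consider a split of $s$ items whose smaller part has $r$ items. At most $2r$ links become bad. Groups containing an older bad link do not grow in number. We claim that at most $1+2s/\lambda$ groups consist only of newly bad links.

If such a group is alone in its list, that list previously had no bad link and all its items had the split label. There is at most one such list, since settled lists have distinct labels and splits never make different labels equal. Otherwise the group borders a run of at least $\lambda$ good links, all of whose items were among the $s$ items. These runs are disjoint and each borders at most two groups. This proves the claim.

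Now sum $s\log s$ over all classes of equally labelled items. An arrival raises the sum by $O(\log N)$. A split lowers it by $s$ times the binary entropy of $r/s$, which is at least $r$ and at least $\min(r,s/\lambda)\log\lambda$. Over all splits, therefore,
$$\sum r=O(N\log N),\qquad \sum\min(r,s/\lambda)=O(N\log N/\log\lambda).$$
The second bound limits the number of groups created, and hence the sweeps and complaints. The first limits the number of deleted links, and hence the probes. ∎

We now prove Lemma 4. For the analysis, restrict each $A(d)$ to the vertices that become known at some time. By Lemma 3, these are fixed sets, any two of which are nested or disjoint.

**Pivots and labels.** Learn keeps an ordered list of sets called *pivots*. It begins with the singletons of the known vertices, continues with some sets $A(d)$, each stored by the name $d$, and ends with a set $\top$. The set $\top$ contains all vertices and two dummy elements.

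Each pivot $p$ has *witnesses* $w_1(p),w_2(p)\in p$. For a singleton both are its element, and for $\top$ they are the dummies. For other pivots they are distinct known vertices. Whenever $p$ precedes $p'$, we require:

(P1) Either $p\subseteq p'$ or $p\cap p'=\emptyset$.

(P2) Some witness of $p'$ is outside $p$.

(P3) If $w_1(p')\in p$, then $w_1(p)=w_1(p')$.

The items given to the tracker are the pivots other than $\top$ and the variables of $W$. The label of a pivot is the first later pivot that contains it. The label of $d\in W$ is a pair $(p,\phi)$. Here $p$ is the first pivot that meets $A(d)$ and has a witness outside $A(d)$, so $A(d)\subseteq p$. The bit $\phi$ is 1 if $w_1(p)\in A(d)$, and 0 otherwise. When a vertex becomes known, its singleton is put at the front. This changes no label and preserves (P1)–(P3).

One call to Hit decides whether a known vertex lies in any of a given collection of pivots. So a pivot can be probed with $O(\log M)$ queries, by binary search for the first later pivot containing its first witness. Among the pivots containing $\alpha(d)$, those with a witness outside $A(d)$ form a final segment, by (P2). So $d$ can be probed with $O(\log^2M)$ queries, by two nested binary searches.

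**Forming a hypothesis.** If the estimated label of a pivot does not come after that pivot, Learn complains. Otherwise the estimates form a tree rooted at $\top$.

Let $d$ have estimate $(p,\phi)$, and note that $p$ comes after all singletons. Put $z=w_1(p)$ if $\phi=1$, and $z=\alpha(d)$ otherwise. For a known vertex $x$, let $\hat T(x)$ be the last pivot before $p$ on the tree path from $\{x\}$ to $\top$. Define
$$\hat A(d)=\{y:\hat T(y)=\hat T(z)\}.$$
This is the nonempty set of vertices whose singletons lie in the subtree of $\hat T(z)$. Hence (G2) holds, and the sets are intervals in a depth-first ordering.

A violation of (G1) is a wrong pair. A violation of (G3) has $y,y'\in\hat A(d)$ and $x\in\hat A(y)-\hat A(y')$. One of the four pairs involved is wrong, and Hit finds it. If there is no violation, Learn proposes the formula given by Lemma 2, negated if $f(a)=1$, and passes the counterexample to Analyze.

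**Using a wrong pair.** Given a wrong pair $(d,y)$, probe $d$ and complain if its estimate is wrong. Otherwise $z\in A(d)$, with $p$ and $z$ as above. For $x\in\{y,z\}$, find by binary search the last pivot $T(x)$ before $p$ that contains $x$. By (P1), every pivot before $p$ that meets $T(x)$ is contained in $T(x)$ and comes no later.

Suppose $\hat T(x)\ne T(x)$. If $x\in\hat T(x)$, the true label of $\hat T(x)$ precedes $p$ and its estimate does not. If $x\notin\hat T(x)$, binary search on the tree path finds a pivot that contains $x$ while its estimated label does not. Either way Learn complains.

Otherwise both values of $\hat T$ are correct, and Learn inserts $c=A(d)$ as a new pivot. There are two cases. In each we check (P1)–(P3) and show that the labels change by at most four splits.

*Case 1: $y\in c$ and $T(y)\ne T(z)$.* These two pivots are disjoint, and no pivot before $p$ meets both. The set $c$ meets both, so it contains both. Insert $c$ just before $p$, with witnesses $w_1(c)=w_1(T(z))$ and $w_2(c)=w_1(T(y))$.

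No earlier pivot contains both new witnesses, so an earlier pivot that meets $c$ is contained in it. Also $c\subseteq p$, and $c$ misses a witness of $p$. This gives (P1) and (P2). For earlier pivots, (P3) is inherited from $T(z)$. If $c$ contains the first witness of $p$ or of a later pivot, that witness equals $w_1(p)$ by (P3). Then $\phi=1$, and $w_1(p)=z=w_1(T(z))=w_1(c)$, as required.

A pivot can change its label only from $p$ to $c$. A variable $d'$ can change its label only if $A(d')\subseteq c$, and then only from a pair with $p$ to a pair with $c$. If $w_1(p)\in c$, its bit is unchanged. If $w_1(p)\notin c$, its old bit was 0. So each new label draws its items from a single old label.

*Case 2: $y\notin c$ and $T(y)=T(z)=p'$.* The pivot $p'$ meets $c$ and precedes $p$, so both its witnesses are in $c$. It contains $y$, so $c\subsetneq p'$. Insert $c$ just before $p'$, give it the witnesses of $p'$, and reset $w_2(p')$ to $y$.

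By (P2) for the old witnesses, an earlier pivot that meets $c$ is contained in it. This gives (P1). It also shows that a pivot before $p'$ that contains $w_1(p')$ misses $y$. The other instances of (P2) and (P3) are inherited from $p'$.

Some pivots change their label from $p'$ to $c$. If the label of $d'$ had first entry $p'$, then $A(d')$ cannot contain $c$, so it is contained in $c$ or disjoint from it. Thus some items move from $(p',0)$ to $(c,0)$, and all items labelled $(p',1)$ move to $(c,1)$.

The only other changes are for variables $d'$ such that $A(d')$ contains both old witnesses of $p'$ and misses $y$. They move to the vacated label $(p',1)$. Each such $A(d')$ is contained in $p'$. So by (P2), the first entry of its old label is the first later pivot $p^+$ containing $p'$. By (P3), its old bit is 1 exactly when $w_1(p^+)\in p'$. All these variables therefore had the same old label, namely that of $d$.

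In both cases Learn reports the splits to the tracker and then adds the item $c$.

**The bounds.** By (P2), the pivots are distinct sets, so there are at most $M$ insertions and $O(M)$ items. Each attempt to form a hypothesis, except the last, ends with a complaint, an insertion, or the growth of $W$. Lemmas 3 and 5 now give the stated numbers of counterexamples and queries.

Each query is prepared in time $O(n)$. In one attempt, the pivots $\hat T(z)$ are found by binary searches on the stack of a depth-first traversal. Conditions (G1) and (G3) are checked from the leaves up. The alive vertices, with an alive attacker for each dead one, are found level by level from the intervals. Together with Lemma 2, this takes time $O(n+M\log M)$ per attempt. This proves Lemma 4. ∎

## 6 Learning read-once formulas from a guess

**Theorem 6** *Read-once formulas over (AND, OR, NOT) can be exactly learned from any read-once guess $g$ by a deterministic algorithm that uses membership queries and equivalence queries with read-once hypotheses. Let $e$ be the distance from $g$ to the target, which the algorithm is not given, and let $m=2+e\log(2+n/e)$. Either of the following can be achieved.*

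*(a) $O(m\log m)$ equivalence queries, $O(m\log^4m)$ membership queries, and time $O(nm\log^4n)$.*

*(b) For any fixed $\epsilon>0$, $O(m)$ equivalence queries, $O(m^{1+\epsilon})$ membership queries, and time $O(nm^{1+\epsilon}\log n)$.*

We divide the variables into clusters, each represented by at most two of its variables. A cluster is divided further only when the queries prove that it has been edited. One assignment $a_0$ serves for all clusters, so dividing a cluster does not invalidate the work of Learn.

**Clusters.** At each gate of $g$, call a child with the most leaves *heavy* and the other child *light*. Consider a maximal path that follows heavy children. Let its gates be $v_1,\ldots,v_k$ from the top, with light children $u_1,\ldots,u_k$, and let $u_{k+1}$ be its final leaf.

For $i<j$, the *segment* $[i,j]$ consists of the subtrees $u_i,\ldots,u_j$ and their parents. It is a subformula if $j=k+1$. Otherwise it is a *context*, that is, a formula $K[\cdot]$ with one vacant input. The segment $[i,i]$ is the subformula $u_i$. Unless it is a leaf, we regard it as the full segment of its own heavy path.

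The *size* of a segment is its number of variables. To *divide* $[i,j]$, choose $l$ so that $[i,l-1]$ and $[l+1,j]$ each have at most half its size. Replace it by these two segments, where nonempty, and $[l,l]$. A set of variables unused in $g$ is divided into two nearly equal parts.

The *clusters* are all the objects obtained by repeated division from $g$ and from the set of unused variables. The algorithm keeps a partition of $V$ into *current* clusters. It starts with these two, omitting one if it has no variables.

Fix $e$ marks as in the definition of distance, and call a cluster *damaged* if it contains a mark. Dividing a full segment gives parts of at most half its size, since a light child has at most half the leaves. So sizes at least halve in every two divisions. Each node or variable therefore lies in at most two clusters with size in $[2^j,2^{j+1})$. The number of damaged clusters is at most
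$$\sum_{j\ge0}2\min(e,n/2^j)=O(m).\tag{1}$$

**Representatives.** Choose $a_0$ as follows. For each light child $u$, give the literal at the end of its heavy path the noncontrolling value for the parent of $u$. Set the other variables arbitrarily. By induction, at $a_0$ every node has the value of the leaf ending its heavy path, and flipping this leaf flips the node. In particular, every context computes the identity.

An assignment gives each cluster a *state*.

- The state of a subformula or a single variable is its value. Its *representative* is the variable ending its heavy path, or the variable itself.
- The state of a context is the function it computes of its vacant input: the identity, 0, or 1. If its path has an AND gate, choose one, and take as a representative the variable ending the heavy path of its light child. Do the same for OR. Flipping one of these in $a_0$ gives state 0 or 1, respectively.
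- A set of two or more unused variables has one state and no representative.

Each attainable state thus has a *canonical* assignment, obtained from $a_0$ by flipping at most one representative.

If a cluster is undamaged, then $f$ depends on its variables only through its state. Indeed, an undamaged segment is connected, so it either occurs unchanged in the formula for $f$ or contributes no variable. An undamaged set of unused variables contributes none either.

Let $h$ be the hypothesis proposed by Learn. The subprocedure Resolve takes assignments $x$ and $x'$ with $f(x)\ne h(x')$. It requires that $x'$ arise from $x$ by replacing the assignments of some current clusters by the canonical ones for the same states, and that $x'$ agree with $a_0$ outside the current representatives.

Resolve queries $f(x')$. If $f(x')=f(x)$, it gives $x'$ to Learn as a counterexample. Otherwise, binary search over the replacements finds one that changes the value of $f$. That cluster is damaged and has more than one variable, and Resolve divides it.

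**Expanding a hypothesis.** We want a read-once formula whose value at $x$ is that of $h$ after all clusters are made canonical. Start with the projection $G$ of $h$ in which all variables except the current representatives are fixed as in $a_0$. Then expand the clusters one at a time.

A cluster with no representative needs no work. A cluster with one representative has two states, which are distinguished by a read-once formula. This formula is the cluster itself, or the AND or OR of the light children of a context. Substitute it, or its negation, for the representative.

A context $K$ with two representatives needs more care. Suppose the chosen OR gate lies above the chosen AND gate; the other case is dual. With its other variables fixed as in $a_0$, $K[\psi]$ becomes $(\psi\wedge s)\vee t$, where $s$ and $t$ are the literals of the representatives. Say that a function *fits* $K$ if it can be written as
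$$\Phi\bigl((\psi\wedge s)\vee t\bigr),$$
where $\Phi$ and $\psi$ are read-once, possibly constant, and use disjoint sets of other variables. Fixing other variables preserves this property. If $G$ fits $K$, replace it by $\Phi(K[\psi])$. This is read-once, and it has exactly the effect of making the assignment of $K$ canonical.

**Lemma 7** *Given a read-once formula $G$, one can either write it in the form above or find a projection that does not fit $K$. The free variables of this projection are those of $s$ and $t$ and at most two others.*

*Proof.* Take the alternating tree of $G$. If the variable of $s$ is absent, use $\psi=0$. Suppose it is present. For any set of leaves, we can project onto them by giving every subtree that branches off their paths to the root the noncontrolling value.

The only functions of $s$ and $t$ alone that fit $K$ and depend on $s$ are $s\vee t$ and its negation. So the projection onto these two variables suffices unless it is one of these. After negating $G$ if necessary, we may assume that $s$ and $t$ are leaves whose lowest common ancestor $v$ is an OR gate.

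If $t$ is not a child of $v$, there is a projection $s\vee(t\wedge x)$ for some literal $x$. It does not fit, because it depends on $s$ when $t=1$.

Let $t$ be a child of $v$. If $s$ is a child or grandchild of $v$, then $G$ has the required form. Otherwise there is a projection $t\vee(x\wedge(y\vee s))$. At $s=0$ it depends on both $x$ and $y$, so neither could belong to $\psi$. This would force $\psi=1$ and make the function symmetric in $s$ and $t$, which it is not. ∎

When Lemma 7 returns a projection, query $f$ at its at most 16 points. In these queries, the nonrepresentative variables of the unexpanded clusters are set as in $a_0$. If $f$ differs from $G$ at one of these points $x$, call Resolve, with $x'$ obtained by making the expanded clusters canonical. Otherwise this projection of $f$ does not fit $K$. It would fit if $K$ occurred unchanged in $f$ or contributed no variable. So $K$ is damaged, and we divide it.

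**The algorithm.** Run Learn with base $a_0$ and repeat the following loop. Try to expand its current hypothesis. If the expansion fails, proceed as just described. If it succeeds, submit the result as an equivalence query. On "yes", output it and halt. On a counterexample $x$, call Resolve, with $x'$ obtained by making all clusters canonical.

Every iteration but the last divides a damaged cluster or gives Learn a counterexample. By (1), there are $O(m)$ divisions, and only $O(m)$ variables are ever representatives. All counterexamples given to Learn agree with $a_0$ outside these variables.

Let $M\ge2$ be the least power of two that bounds the number of variables used as representatives so far. Restart Learn whenever $M$ increases. The bounds of Lemma 4 then sum geometrically. Take $\lambda=2$ for part (a), and $\lambda=\max(2,\lceil M^{\epsilon/2}\rceil)$ for part (b). The number of iterations is $O(m\log m)$ or $O(m)$, respectively. Each iteration makes at most one equivalence query and $O(\log m)$ membership queries outside Learn. The query bounds follow.

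The test in Lemma 7 inspects only the two leaves, their parents and a grandparent. Substituting a cluster takes time proportional to its size, plus a constant number of gate merges to keep the tree alternating. We handle the merges with a union-find structure. A projection is extracted at most once per iteration, in time $O(n)$. So an iteration takes time $O(n\log n)$ outside Learn. This proves Theorem 6. ∎

## 7 Generalization to gates of bounded fan-in

Fix $k$, and allow any boolean function of at most $k$ inputs as a gate. We assume that the guess has literals at its leaves, and that each of its gates has at least two inputs and depends on all of them. Distance and $m$ are defined as before.

Bshouty, Hancock and Hellerstein [6] proved that, for fixed $k$, read-once formulas over these gates are exactly learnable in polynomial time with membership and equivalence queries. We use their algorithm in place of Learn.

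**Theorem 8** *For fixed $k$, read-once formulas over gates of fan-in at most $k$ can be exactly learned from such a guess in polynomial time with $m^{O(1)}$ membership and equivalence queries, if circuits are allowed as hypotheses and as output.*

*Proof.* Each gate has one heavy child and at most $k-1$ light children. Choose values for the light children that make the gate depend on its heavy child. Working upward, choose $a_0$ so that every light child has its chosen value. Flipping the leaf that ends the heavy path of a node again flips the node.

A position on a heavy path now consists of a gate with all its light subtrees, or of the final leaf. Dividing a segment at a median position gives the two sides and, separately, each subtree at that position. There are at most $k+1$ parts, and sizes still halve in every two divisions. So (1) holds.

A context now has up to four states. Each attainable state can be reached from $a_0$ by changing the light children of at most two gates. For the other nonconstant state, use one gate that can reverse its dependence on its heavy child. For a constant state, take an assignment that attains it and use the highest gate that ignores its heavy child. If the resulting constant is wrong, that assignment reverses some gate above it, and we use this gate too. So each cluster needs $O(k)$ representatives.

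Run the algorithm of [6] on the projection of $f$ that fixes all variables but the current representatives as in $a_0$. This projection belongs to the same class and has $O(m)$ variables. For each hypothesis $h$, including its final one, submit the circuit that makes all clusters canonical and then applies $h$. Pass each counterexample to Resolve, and restart after each division. There are $O(m)$ runs, each with $m^{O(1)}$ queries. ∎

## 8 A lower bound

The following bound is a direct consequence of known results. We include it to show how close Theorem 6 is to optimal.

**Theorem 9** *For every guess $g$ and every $1\le e\le n$, a deterministic algorithm that learns all read-once formulas within distance $e$ of $g$ makes $\Omega(m)$ membership and equivalence queries in the worst case, even with arbitrary hypotheses and unlimited time.*

*Proof.* Maass and Turán [10] proved that a class of Vapnik-Chervonenkis dimension $D$ requires $\Omega(D)$ such queries. We use Littlestone's construction for disjunctions [9].

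Let $r=\min(e,\lfloor n/2\rfloor)$ and $k=\lfloor\log(n/r)\rfloor$. Choose distinct variables $x_{i,s}$ for $1\le i\le r$ and $s\in\{0,1\}^k$. A disjunction of one variable for each $i$ is within distance $e$ of $g$, as marking its variables shows.

For $1\le j\le k$, let $b_{i,j}$ set to 1 exactly the variables $x_{i,s}$ with $s_j=1$. The disjunctions shatter these $rk=\Omega(m)$ assignments. ∎

## 9 Open problems

Can a polynomial time algorithm match the $O(e\log n)$ queries of the halving algorithm? It is also natural to ask whether $O(e)$ equivalence queries suffice when $\mathrm{poly}(e,\log n)$ membership queries are allowed.

For gates of bounded fan-in, we do not know whether the number of queries can be made nearly linear in $m$ in polynomial time, or whether the hypotheses can be kept read-once.

Finally, our target stays fixed while it is being learned. We do not know whether polylogarithmically many queries per edit suffice in polynomial time when edits may occur between any two queries.
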